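# Non-Local and Non-Gaussian Likelihoods in Interaction-Based Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with independent hidden states score one another along the edges of a graph, and the model parameters are estimated from the scores. Distributed methods replace the exact likelihood by a product of local marginals. One expects the exact Maximum Likelihood (ML) estimator to be asymptotically normal, and relaxations with large enough factors to approach its accuracy. We prove that both expectations fail on lattice networks. On the two-dimensional torus we give a finite, strictly positive, analytic and identifiable model in which, at every interior parameter value, the rescaled ML error is close to a Gaussian variable rounded to the nearest integer. Relaxations whose factors do not wind around the torus can all be less accurate by an arbitrarily large factor. We then show that no genericity assumption restores the classical theory. On a periodic four-dimensional network, local asymptotic normality fails on a nonempty open subset of the space of all score models.

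## I. Introduction

In many social and cyber-physical networks, the only evidence about an agent comes from its interactions with others. Sasso, Coluccia and Notarstefano [1] model this situation by a *score graph*, whose nodes have hidden states and whose edges carry random scores. Before classifying themselves, the agents must estimate the parameters of the model. The exact likelihood couples the whole network, so [1] replaces it by products of edge or neighborhood marginals. These can be optimized in a distributed way and perform well in simulations.

Two questions underlie this approach. Does the exact ML estimator obey the classical Gaussian theory that makes it a benchmark? Can local relaxations approach it, at least when their factors are enlarged? We answer both in the negative.

*Literature review:* The relaxations of [1] are composite likelihoods [2]. The exact ML estimator is asymptotically normal for hidden Markov chains [3] and for block models whose average degree grows faster than $\log N$ [4]. Local asymptotic normality is also preserved when independent observations are coarsened separately [5]. For partially observed lattice fields, ML is consistent irrespective of phase transitions [6]. However, the hidden states can have long-range order given the observations [7], which obstructs the arguments used for chains. On amenable graphs, such as tori, local algorithms estimate the *states* almost optimally once a small fraction of them is revealed [8]. This suggests that the parameters should be locally estimable too.

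The failures of normality that we know of in such models occur at exceptional parameters, for example at symmetric points or phase transitions. To our knowledge, none was known to hold on an open set of strictly positive models.

Our constructions borrow several ideas. Discrete symmetries can become continuous at large scales in two-dimensional clock models and four-dimensional gauge theories [9], [10]. The stability of gauge phases under perturbations was argued in [11]. Recovering phases from noisy differences on lattices is studied in [12], [13]. Our multiscale decoder is in the spirit of [10], [14], our minimum-weight argument follows [15], and one construction uses secret sharing [16].

*Statement of contributions:* First, we approximately determine the ML error for a clock-synchronization model on the square torus, and show that it is non-Gaussian at every interior parameter. Second, we show that local relaxations can lose an arbitrarily large factor in accuracy. They can even be constant in the parameter while ML converges at nearly the parametric rate. Third, we prove that local asymptotic normality fails on an open set of unrestricted score models. On this set, discarding a vanishing fraction of the scores turns almost perfectly distinguishable parameters into almost indistinguishable ones.

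*Organization:* Section II describes the framework. Section III states the main results, and Section IV applies them to distributed estimation. All proofs are in the Appendix.

## II. Score models and their likelihoods

### A. Network and probabilistic model

A score graph is a digraph on $N$ nodes. The states $X_i$ are independent, with a common prior on $C$ values. Given the states, the scores $Y_{ij}$ on the edges are independent. They take $R$ values and have law $p(\cdot\mid X_i,X_j)$, with the same $p$ on every edge. Only the scores are observed. In the *categorical model*, all entries of the prior and of $p$ are free parameters.

A family of score laws $P_\lambda$ is *locally asymptotically normal* (LAN) at $\lambda$ if, whenever $h_N\to h$,

$$\log\frac{dP_{\lambda+h_N/\sqrt N}}{dP_\lambda}=h^\top\Delta_N-\tfrac12h^\top Jh+o_P(1),\qquad \Delta_N\Rightarrow\mathcal N(0,J).$$

We allow $J$ to be singular. Under LAN the likelihood ratio converges in law to a lognormal variable of mean one. Hence the total variation distance satisfies

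$$\mathrm{TV}\big(P_\lambda,P_{\lambda+h_N/\sqrt N}\big)\to \mathrm{TV}\big(\mathcal N(0,1),\mathcal N(\sqrt{h^\top Jh},1)\big).\tag{1}$$

In particular, the limit cannot decrease when $h$ is doubled.

### B. Local relaxations

The torus $\mathcal T_L$, $L\ge3$, has node set $(\mathbb Z/L\mathbb Z)^2$ and edges $(v,v+e_1)$ and $(v,v+e_2)$. Thus $L=\sqrt N$. An edge set is *non-winding* if none of its cycles, with directions ignored, winds around the torus. Every ball of radius less than $(L-1)/2$ is non-winding.

A *local relaxation* is a function

$$\theta\mapsto\prod_a \mathbb P(Y_{F_a}=y_{F_a};\theta)^{w_a},$$

with non-winding edge sets $F_a$ and real weights $w_a$. The sets may overlap and may grow with $L$. The associated estimator is the smallest maximizer. The fully relaxed (FR) estimator of [1] uses single edges, and the node-based relaxed (NR) estimator uses the incoming edges of each node. We write $\hat\theta_{\rm ML}$ for any maximizer of the exact likelihood.

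### C. A clock-synchronization scenario

Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|x\|$ be the distance from $x$ to the nearest integer, and let $Z_q=\{0,1/q,\dots,(q-1)/q\}\subset\mathbb T$. For a positive integer $K$, define the probability density

$$f(x)=(1-e^{-K})\,c_K\cos^{2K}(\pi x)+e^{-K},\qquad c_K=4^K\Big/\binom{2K}{K}.$$

It is an even trigonometric polynomial of degree $K$. For $q>K$ and any $a\in\mathbb T$, the formula $\nu_a(y)=f(y-a)/q$ therefore defines a probability law on $Z_q$.

In the *clock model*, $q>4K$ is odd and the states are uniform on $Z_q$. A score consists of a phase and an independent bit:

$$Y_{ij}=(\Phi_{ij},B_{ij}),\qquad \Phi_{ij}\sim\nu_{X_j-X_i+\theta},\qquad B_{ij}\sim\text{Bernoulli}(\tfrac12+\kappa\theta).$$

Here $\kappa>0$ is known and $\theta\in\Theta=[-\frac1{4\kappa},\frac1{4\kappa}]$. One may regard $X_i$ as a clock phase and $\theta$ as a common link delay. All probabilities are positive and analytic in $\theta$. Because of the bit, the law of a single score already identifies $\theta$ and has positive Fisher information.

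## III. Exact versus relaxed likelihood

### A. A hidden continuous symmetry

Although the states are discrete, a node of degree four cannot reveal this through its scores.

**Lemma III.1.** *Let $F$ be an edge set of $\mathcal T_L$. The law of $(\Phi_e)_{e\in F}$ is unchanged if the states are drawn uniformly from $\mathbb T$. It is $1/L$-periodic in $\theta$. If $F$ is non-winding, it does not depend on $\theta$.*

The phases can thus carry information only about $L\theta$ modulo one, the delay accumulated around the torus. A single loop is too noisy to measure this quantity, but all loops together suffice.

**Proposition III.2.** *There is an absolute constant $c>0$ with the following property. For all large $K$ and all $L\ge L_0(K)$, some $\mathbb T$-valued statistic $T$ of the phases satisfies*

$$\mathbb P_\theta(\|T-L\theta\|\ge u)\le2e^{-cKu^2}+L^{-3}\qquad(\theta\in\mathbb R,\ 0\le u\le\tfrac12).$$

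Both statements are proved in Appendix B.

### B. The exact ML estimator

Put $s^2=(\frac14-\kappa^2\theta^2)/(2\kappa^2)$, and let $\operatorname{round}(x)$ be the integer nearest to $x$.

**Theorem III.3.** *Fix $\kappa,\varepsilon>0$. For all sufficiently large $K$, the clock model on $\mathcal T_L$ has the following properties at every interior point $\theta$ of $\Theta$.*

1. *The FR and NR estimators coincide, and $\sqrt N(\hat\theta_{\rm FR}-\theta)\Rightarrow\mathcal N(0,s^2)$. The estimator $\tilde\theta$ of any local relaxation satisfies*
$$\frac1{|\Theta|}\int_\Theta\mathbb P_t\big(\sqrt N|\tilde\theta-t|\le u\big)\,dt\le8\kappa u\qquad(u>0).$$
2. *The exact estimator satisfies*
$$\limsup_{L\to\infty}\mathbb P_\theta\Big(\big|\sqrt N(\hat\theta_{\rm ML}-\theta)-\operatorname{round}\big(\sqrt N(\hat\theta_{\rm FR}-\theta)\big)\big|>\varepsilon\Big)\le\varepsilon .$$
3. *The sequence $\sqrt N(\hat\theta_{\rm ML}-\theta)$ is tight, but no subsequence has a Gaussian limit. The model is not LAN at $\theta$ along any subsequence.*

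Appendix C contains the proof.

### C. Failure on an open set of models

The clock model has an exact symmetry, and one might hope that a small perturbation always restores normality. The next result rules this out.

**Theorem III.4.** *There are bounded-degree score graphs $G_L$, for $L$ even, which are quotients of one periodic four-dimensional digraph and have $N$ proportional to $L^4$, such that the following holds. For every $\varepsilon\in(0,\frac12)$ there are $C,R$ and a nonempty open set $\mathcal U$ of strictly positive categorical models. Through each model in $\mathcal U$ passes, at $t=0$, a smooth curve along which only the prior changes and whose score laws satisfy, for all large $L$,*

$$\mathrm{TV}\big(P_0,P_{1/(2L^2)}\big)\ge1-\varepsilon,\qquad \mathrm{TV}\big(P_0,P_{1/L^2}\big)\le\varepsilon.\tag{2}$$

*After a fixed set of $O(N^{3/4})$ scores is discarded, the laws at $0$ and $t$ are within $\varepsilon$ in total variation for every $t\in[0,L^{-2}]$.*

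*In particular, LAN fails at every point of $\mathcal U$ along every subsequence, even if the score probabilities are known.*

The last assertion follows from (1) and (2). The others are proved in Appendix D.

## IV. Application to distributed estimation

### A. Unbounded loss of accuracy

Fix $M>1$ and $\delta>0$. Choose $\kappa$ so large that a $\mathcal N(0,1/(8\kappa^2))$ variable rounds to zero with probability at least $1-\delta$. Then apply Theorem III.3 with $\varepsilon\le\min\{\delta,\delta/(8\kappa M)\}$.

The ML error is at most $\varepsilon/\sqrt N$ with probability at least $1-2\delta-o(1)$. The error of any local relaxation exceeds $M\varepsilon/\sqrt N$ with probability at least $1-\delta$, on average over $\Theta$.

The exact likelihood of the open $L\times L$ grid is itself a local relaxation. The whole gain thus depends on the $2\sqrt N$ edges that close the grid into a torus.

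### B. Complete loss of identifiability

Without the bits, the relaxations carry no information at all.

**Corollary IV.1.** *Remove the bits from the clock model, let $\Theta=[-\frac14,\frac14]$, and fix $K$ large. There are score graphs, each a disjoint union of tori of side $\Omega(\sqrt N/\log N)$, on which every local relaxation is constant in $\theta$, whereas*

$$|\hat\theta_{\rm ML}-\theta|=O(\log N/\sqrt N)$$

*with probability tending to one, uniformly in $\theta$.*

See Appendix E for the proof.

## V. Conclusion

Finite alphabets, positive probabilities, independent states and lattice geometry make the likelihood neither local nor asymptotically Gaussian. Theorem III.4 shows that this remains true after excluding any null set of models. A general efficiency theory for interaction-based learning must therefore restrict the models or use global properties of the score graph.

Our alphabets are large and have not been optimized, and we make no claim about the particular models simulated in [1]. The lower bounds do not cover protocols that combine raw scores around the whole network. We leave open whether Theorem III.4 has an analogue in two or three dimensions.

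## Appendix

### A. Preliminary estimates

Throughout, $K$ is large, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute positive constants. From $c_K\le2\sqrt K$ and $\cos(\pi x)\le e^{-\pi^2x^2/2}$ on $[-\frac12,\frac12]$, we get

$$\int_{-1/2}^{1/2}x^2f=O(1/K),\qquad \sup_{\|x\|\ge1/13}f(x)\le e^{-\Omega(K)},\qquad \frac{(f')^2}{f}\le4\pi^2K^2c_K.\tag{3}$$

Hence $\nu_a$ has Fisher information $O(K^3)$. With $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, we also have

$$\mathsf H^2(\nu_a,\nu_{a'})=O(K^3)(a-a')^2.\tag{4}$$

Fisher information and $\mathsf H^2$ are subadditive over independent coordinates and do not increase under parameter-free randomization. Moreover $\mathrm{TV}\le\mathsf H$.

**Lemma A.1.** *Let $P_h$, for $h$ in a compact interval $I$, be a smooth positive family on a finite set, with Fisher information at most $\mathcal I$. If $P_h(E)\le\delta$ on $I$, then*

$$\sum_{y\in E}\sup_{h\in I}P_h(y)\le\delta+|I|\sqrt{\delta\mathcal I}.$$

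*Proof.* Bound each supremum by an endpoint value plus $\int_I|\partial_hP_h(y)|\,dh$. Sum over $E$ and apply Cauchy–Schwarz. ∎

**Lemma A.2.** *Let $B$ be a random vertex set in a bounded-degree graph. Suppose that the events $\{x\in B\}$ have probability at most $\delta$, and are mutually independent for vertices at pairwise distance greater than $r_0$. The probability that a given vertex lies in a connected set of $n$ vertices, at least $n/14$ of them in $B$, is at most $(c_1\delta^{c_2})^n$. The constants $c_1,c_2>0$ depend only on the degree bound and $r_0$.*

*Proof.* There are at most $c_1^n$ choices of the connected set and of a subset with at least $n/14$ vertices. Each such subset contains at least $c_2n$ vertices at pairwise distance greater than $r_0$. Take a union bound. ∎

### B. Proofs of Lemma III.1 and Proposition III.2

The probability of the phases $(\phi_e)_{e\in F}$ is the average over $x\in Z_q^N$ of

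$$q^{-|F|}\prod_{(i,j)\in F}f(\phi_{ij}-x_j+x_i-\theta).$$

In each $x_v$ this is a trigonometric polynomial of degree at most $4K<q$. Its average over $Z_q$ therefore equals its integral over $\mathbb T$.

In the integral, the substitution $x_v\mapsto x_v+t(v_1+v_2)$ replaces $\theta$ by $\theta+t$. For $t=1/L$ it is well defined modulo one on the torus. For non-winding $F$ it is defined for every $t$, after lifting each component to $\mathbb Z^2$. This proves Lemma III.1.

We now prove Proposition III.2, taking the states uniform on $\mathbb T$.

*Step 1: the noise.* For $e=(i,j)$, let $\xi_e\in(-\frac12,\frac12)$ represent $\Phi_e-X_j+X_i-\theta$. Each $\xi_e$ has density $f$. The restrictions of $\xi$ to edge sets that share no nodes are independent.

On a non-winding set, $\xi$ and $-\xi$ have the same law. Indeed, the substitution above reduces to $\theta=0$, where $(X,\Phi)\mapsto(-X,-\Phi)$ preserves the law.

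Call the unit squares *plaquettes*. Distances between edges or plaquettes are $\ell^\infty$ distances between their base points. For an edge function $w$, let $\operatorname{curl}w(p)$ be its oriented sum around $p$. Then

$$\operatorname{curl}\xi\equiv\operatorname{curl}\Phi\pmod1,\qquad\langle\operatorname{curl}w,\psi\rangle=\langle w,\nabla\psi\rangle,$$

where $\nabla\psi(e)$ is the signed difference of $\psi$ across $e$. We will recover the *real-valued* curl of a field congruent to $\xi$, by correcting integer errors at increasing scales.

*Step 2: the induction.* Let $\ell_0=K$ and $\ell_{j+1}=\ell_j^{40}$. Let $j_*$ be the last index with $\ell_{j_*}^5\le L$. For $j\le j_*$ we construct a plaquette function $b_j$ and an edge function $w_j$ with these properties.

- **(a)** The function $b_j$ is determined by $\operatorname{curl}\Phi$. Both $b_j$ and $w_j$ are odd functions of $\xi$, bounded by $\ell_j$. Each value depends only on $\xi$ within distance $\ell_j$.
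- **(b)** Both $w_j-\xi$ and the *charge* $m_j=b_j-\operatorname{curl}w_j$ are integer-valued.
- **(c)** $\mathbb P(m_j(p)\ne0)\le\ell_j^{-1000}$ and, for $j\ge1$, $\mathbb P(w_j(e)\ne w_{j-1}(e))\le\ell_j^{-20}$.

Take $w_0=\xi$, and let $b_0$ represent $\operatorname{curl}\Phi$ in $(-\frac12,\frac12)$. There are no ties because $q$ is odd. We have $m_0(p)=0$ whenever $|\xi_e|<\frac18$ on all sides of $p$, so (c) follows from (3).

*Step 3: concentration.* Assume (a)–(c) up to level $j$. We claim that, for every deterministic $g$,

$$\mathbb Ee^{\langle w_j,g\rangle}\le e^{O(\|g\|_2^2/K)}\qquad\text{if }\|g\|_\infty\le\ell_j^{-4}.\tag{5}$$

Write $w_j=\sum_{i\le j}u_i$, with $u_0=\xi$ and $u_i=w_i-w_{i-1}$. Each $u_i(e)$ has mean zero, by oddness and Step 1. Its variance is at most $v_i$, where $v_0=O(1/K)$ and $v_i=4\ell_i^{-18}$ for $i\ge1$.

Color the edges with $\chi_i$ colors so that the values of $u_i$ within each color class are independent. We can take $\chi_0=7$ and $\chi_i=O(\ell_i^2)$. Apply Hölder's inequality with exponent $2^{i+1}\chi_i$ for each class of level $i$. Then use $\mathbb Ee^U\le e^{\mathbb EU^2}$ for centered $|U|\le1$, which applies since $2^{i+2}\chi_i\ell_i\|g\|_\infty\le1$. The resulting bound is $\exp(\|g\|_2^2\sum_i2^{i+1}\chi_iv_i)$, proving (5).

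Put $\ell=\ell_j$. For a set $A$ of plaquettes and $r\ge\ell^6$, let $\psi_{A,r}(p)$ be

$$1-\frac{\log(\operatorname{dist}(p,A)/r)}{\log\ell},$$

truncated to $[0,1]$. This function equals one within distance $r$ of $A$, vanishes from distance $r\ell$ on, and is $1/r$-Lipschitz. If $|A|\le50$, then

$$\|\nabla\psi_{A,r}\|_2^2=O\Big(\sum_{n=r}^{r\ell}\frac{n}{(n\log\ell)^2}\Big)=O(1/\log\ell).$$

For such $A$, applying (5) to $g=\pm\sqrt K(\log\ell)\nabla\psi_{A,r}$ gives

$$\mathbb P\big(|\langle\operatorname{curl}w_j,\psi_{A,r}\rangle|\ge\tfrac14\big)\le\ell^{-\sqrt K/8}.\tag{6}$$

*Step 4: the next level.* Let $j<j_*$. The *$D$-clusters* of a set are its components when points at distance at most $D$ are joined. Every choice below follows a fixed rule that depends only on the cluster concerned.

1. Let $S$ be the union of all sets $A$ with $|A|\le50$, diameter at most $\ell^8$, and $|\langle b_j,\psi_{A,\ell^6}\rangle|>\frac12$.
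2. Consider each $3\ell^{14}$-cluster $\Sigma$ of $S$ with diameter at most $\ell^{15}$. Choose a maximal $\ell^9$-separated subset $A_\Sigma$. Let $z_\Sigma$ be the integer nearest to $\langle b_j,\psi_{A_\Sigma,\ell^{13}}\rangle$, with ties broken toward zero. If $|z_\Sigma|\le\ell^4$, subtract $z_\Sigma$ from $b_j$ at one point of $\Sigma$. The result is $b_{j+1}$.
3. Consider each $3\ell^{14}$-cluster of $S\cup\operatorname{supp}m_j$ with diameter at most $\ell^{15}$. Move all of its charge $b_{j+1}-\operatorname{curl}w_j$ to one of its points, along shortest dual paths. Moving a unit of charge across an edge means adding $\pm1$ to $w_j$ on that edge. The result is $w_{j+1}$.

Only the first two operations are performed by the observer. The sets involved are even functions of $\xi$, so oddness is preserved. The new values have dependence range at most $\ell^{16}$ and size $O(\ell^{34})$. Thus (a) and (b) hold at level $j+1$.

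*Step 5: verification of (c).* Fix a location $o$. Within distance $\ell^{17}$ of $o$, choose a maximal set of points of $\operatorname{supp}m_j$ at mutual distance greater than $3\ell$, and call them *centers*. Consider two events:

- **(G1)** There are at most 50 centers.
- **(G2)** $|\langle\operatorname{curl}w_j,\psi_{A,r}\rangle|<\frac14$ for $r\in\{\ell^6,\ell^{13}\}$ and all sets $A$ of at most 50 plaquettes within distance $\ell^{17}$ of $o$.

By independence, (G1) fails with probability at most $(O(\ell^{34-1000}))^{51}\le\ell^{-49000}$. By (6) and a union bound, the same estimate holds for (G2).

Assume both events, and consider clusters within distance $\ell^{16}$ of $o$. The diameter bounds below keep them well inside the region where (G1) and (G2) apply. In that region, $\sum|m_j|\le50(6\ell+1)^2\cdot5\ell\le\ell^4$.

Call the $2\ell^7$-clusters of $\operatorname{supp}m_j$ *groups*. Each has diameter at most $\ell^8$. If $A$ is the set of centers in a group, then $\langle m_j,\psi_{A,\ell^6}\rangle$ is the group's total charge. By (G2), every group of nonzero total charge therefore meets $S$.

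Conversely, (G2) forces each point of $S$ to lie within $2\ell^8$ of $\operatorname{supp}m_j$. So $S\cup\operatorname{supp}m_j$ is locally covered by 50 balls of radius $3\ell^8$. Consequently the clusters in operations 2 and 3 meet their diameter bounds, and $|A_\Sigma|\le50$.

The function $\psi_{A_\Sigma,\ell^{13}}$ equals one on the groups meeting $\Sigma$, and zero on the groups meeting another cluster of $S$. All remaining groups have total charge zero. Together they contribute at most $\ell^4\ell^8/\ell^{13}<\frac14$ in absolute value. Hence $z_\Sigma$ is exactly the total charge of the groups meeting $\Sigma$.

Every cluster in operation 3 thus has total charge zero, and $m_{j+1}(o)=0$. This fails with probability at most $2\ell^{-49000}\le\ell_{j+1}^{-1000}$.

If (G2) holds and there are no centers, nothing changes near $o$. The probability of a change is therefore $O(\ell^{34-1000})\le\ell_{j+1}^{-20}$. This completes the induction.

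*Step 6: the statistic.* Let $w[y]$ be the sum of $w$ over the horizontal edges of row $y$. The difference $w[y]-w[y+1]$ is the sum of $\operatorname{curl}w$ over the plaquettes between the two rows. So there is a fixed linear functional $\Lambda$ with

$$\frac1L\sum_yw[y]-w[0]=\Lambda(\operatorname{curl}w).$$

Define $T=\Phi[0]+\Lambda(b_{j_*})$ modulo one. Since $L<\ell_{j_*}^{200}$, the charge $m_{j_*}$ vanishes everywhere except with probability $L^2\ell_{j_*}^{-1000}\le L^{-3}$. Also $\Phi[0]\equiv L\theta+w_{j_*}[0]$. When the charge vanishes, we obtain

$$T-L\theta\equiv\frac1L\sum_{e\text{ horizontal}}w_{j_*}(e).$$

Apply (5) with $g=\pm t/L$ on horizontal edges and zero elsewhere. This is allowed for $t\le L^{1/5}$, and $\|g\|_2^2=t^2$. Taking $t$ to be a small constant multiple of $Ku$ proves the proposition. ∎

### C. Proof of Theorem III.3

*Part 1.* By Lemma III.1, a local relaxation is a function of the bits and $\theta$, multiplied by a positive factor free of $\theta$. Its estimator thus depends only on the bits. Both FR and NR count each of the $2L^2$ bits once. Both estimators equal $(\bar B-\frac12)/\kappa$, truncated to $\Theta$, and the central limit theorem applies.

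The bits have Fisher information at most $\frac{32}3\kappa^2L^2$. Lemma A.1 with $\delta=1$ bounds the average in the statement by

$$\frac{2u}{L|\Theta|}\big(1+3.3\,\kappa L|\Theta|\big)\le8\kappa u.$$

*Part 2.* Write the parameter as $\theta+h/L$. Up to a constant, the likelihood is $Q(h)G(h)$. Here $Q$ is the likelihood ratio of the phases, which is $1$-periodic with $Q(0)=1$, and $G$ is the likelihood of the bits. Put $\hat h=L(\hat\theta_{\rm ML}-\theta)$ and $\tilde h=L(\hat\theta_{\rm FR}-\theta)$.

The function $G$ is strictly log-concave with maximum at $\tilde h$. Periodicity of $Q$ then forces $|\hat h-\tilde h|\le1$. Taylor expansion gives, uniformly on $|h-\tilde h|\le2$,

$$\log\frac{G(h)}{G(\tilde h)}=-\frac{(h-\tilde h)^2}{2s^2}+o_P(1).$$

Comparing $\hat h$ with $\hat h\pm1$ and with $\operatorname{round}(\tilde h)$ yields

$$|\hat h-\tilde h|\le\tfrac12+o_P(1),\qquad Q(\hat h)\ge e^{-1/(8s^2)}-o_P(1).\tag{7}$$

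Fix $0<u<\min\{\varepsilon,\frac14\}$ and let $E=\{\|T-L\theta\|<u/2\}$. Put $\delta=3e^{-cKu^2/4}$. For large $L$, Proposition III.2 shows that $E$ has probability at least $1-\delta$ at $h=0$, and at most $\delta$ for $h\in[u,1-u]$.

The Fisher information of the phases in $h$ is at most its value with the states revealed, which is $O(K^3)$. Lemma A.1 gives

$$\mathbb E_\theta\Big[\mathbf 1_E\sup_{\|h\|\ge u}Q(h)\Big]\le\delta+O\big(\sqrt{K^3\delta}\big).$$

The right side tends to zero as $K\to\infty$. By (7) and Markov's inequality, $\|\hat h\|<u$ with limiting probability arbitrarily close to one.

By (7), up to an event of vanishing probability, the integer near $\hat h$ is then $\operatorname{round}(\tilde h)$ unless $\tilde h$ is within $2u$ of a half-integer. The limiting probability of this exception tends to zero with $u$. Choose $u$ first and then $K$. The choices are uniform in $\theta$, because $s$ ranges over a compact subset of $(0,\infty)$.

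*Part 3.* Tightness follows from $|\hat h-\tilde h|\le1$. The Gaussian laws, including point masses, form a weakly closed set. It is disjoint from the compact family of laws of $\operatorname{round}(sZ)$, with $Z\sim\mathcal N(0,1)$. These two sets are therefore at positive Prokhorov distance. Part 2, applied with a smaller tolerance, excludes Gaussian subsequential limits.

The laws at $h=0$ and $h=1$ differ only in the bits. Their limiting total variation distance is at most a constant less than one, depending only on $\kappa$. By Proposition III.2, the distance between the laws at $h=0$ and $h=\frac12$ exceeds this constant for large $K$. This contradicts (1). ∎

### D. Proof of Theorem III.4

We build a score model that reveals the noisy curvature of a hidden gauge field. A small perturbation can expose the field only on sparse clusters, and we show that this barely affects the periodicity.

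*Step 1: the graph.* Call the cells of $(\mathbb Z/L\mathbb Z)^4$ of dimensions $0,1,2,3$ *sites*, *links*, *plaquettes* and *cubes*. A $j$-form is a function on $j$-cells. The coboundary $d$ takes signed sums over faces, and $dd=0$.

The *type* of a link or plaquette consists of its directions and its base point modulo two. Number the types $1,\dots,160$.

The graph $G_L$ has a node for each link and each plaquette. There is a *core edge* from a link $e$ to a plaquette $p$ whenever $e$ is a side of $p$. The two types determine the index $i\in\{1,2,3,4\}$ of that side and its sign in the coboundary.

Add leaves so that a node of type $\tau$ has in-degree $6+\tau$ and out-degree $167-\tau$. Attach a directed triangle at each leaf, so that every node is evaluated, as [1] requires. These *padding nodes* have in- and out-degree at most two.

The scores to be discarded are those incident to links and plaquettes not contained in the box $[0,L-1]^4$, or to their padding. There are $O(L^3)$ of them.

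*Step 2: the base model.* Let $\rho=e^{-K}$ and $H=\lceil1/\rho\rceil$. Let $q>6K$ be a prime, large in terms of $K$. Let $\mathbb F$ be the field with $q^{160H}$ elements. Identify its additive group with the tables $z[h,\sigma]\in Z_q$, where $1\le h\le H$ and $\sigma$ is a type. Identify the *tags* $1,\dots,H$ with distinct nonzero elements of $\mathbb F$.

A state has two independent parts.

- Its *payload* is $(A,r_1,\dots,r_4)\in Z_q^5$. The variables $A,r_1,r_2,r_3$ and $\xi=\sum_ir_i$ are independent. The first four are uniform, and $\xi\sim\nu_t$.
- For each type $\sigma$, it has independent uniform polynomials $\alpha^\sigma,\beta^\sigma$ over $\mathbb F$, of degrees less than $6+\sigma$ and $167-\sigma$, respectively. They define the *key* $z^\sigma=\alpha^\sigma(0)+\beta^\sigma(0)$.

Call this prior $\gamma^0(t)$. The score on an edge $(u,v)$ contains a uniform tag $h$ and all the *shares* $\alpha_v^\sigma(h),\beta_u^\sigma(h)$. For each type pair $(\sigma,\sigma')$ that occurs on some core edge, it also contains the *ciphertext*

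$$(\pm A_u+r_{v,i})+z_u^\sigma[h,\sigma']+z_v^{\sigma'}[h,\sigma].$$

The sign and the index $i$ are those determined by $(\sigma,\sigma')$. The term in parentheses is the *plaintext*. This defines a single score law $p^0$, used on every edge.

Suppose that the tags at a node are distinct. By polynomial interpolation, its key $z^\sigma$ is determined by the shares if its in-degree is at least $6+\sigma$ and its out-degree is at least $167-\sigma$. Otherwise the key is uniform given the shares. So a node of type $\tau$ reveals exactly the key $z^\tau$, and a padding node reveals none.

*Step 3: the open set.* Let $\mathcal U$ consist of the models whose entries all strictly exceed $1-\rho$ times those of $(\gamma^0(0),p^0)$. This set is open and nonempty. A model in $\mathcal U$ has prior $(1-\rho)\gamma^0(0)+\rho\gamma'$ and score law $(1-\rho)p^0+\rho p'$. Its curve is obtained by replacing $\gamma^0(0)$ with $\gamma^0(t)$.

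Realize it as follows. Draw ideal states from $\gamma^0(t)$ and a tag for every edge. Independently *mark* each node and each edge with probability $\rho$. Marked nodes receive replacement states from $\gamma'$, and marked edges use $p'$.

Call a node *faulty* if it is marked, touches a marked edge, or has two equal tags. This has probability $O(\rho)$ and is independent of the ideal states. Call a node *exposed* if it is faulty or adjacent to a faulty node. Let $F$ be the set of links within undirected graph distance two of a faulty node. Using the ideal payloads, define the 2-form

$$V=dA+\xi.$$

The four correct-type plaintexts at a plaquette $p$ are uniform subject to having sum $V_p$. We need two facts.

**(A)** The scores determine local estimates $\widetilde V_p\in Z_q$ that equal $V_p$ unless $p$ or one of its sides is faulty.

To obtain them, interpolate the keys, decrypt, and add the four plaintexts. Use a default value if tags coincide.

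**(B)** The scores can be simulated, without knowing $t$, from the marks, the tags, $V$, $A|_F$, and the variables $\xi_v$ of exposed nodes other than plaquettes.

Indeed, sample the correct-type plaintexts given $V$. Together with $A|_F$, they determine the $r_i$ at exposed plaquettes. Complete the payloads of all exposed nodes using the supplied $\xi_v$ and independent uniform variables. Sample all polynomials and replacement states. The scores on edges touching a faulty node can now be generated exactly.

On every other edge, each wrong-type ciphertext contains an entry of an unrevealed key. That entry is uniform given the shares and occurs in no other ciphertext, because the tags at its node are distinct. Replacing the corresponding plaintext by zero therefore leaves the joint law unchanged. This proves (B).

*Step 4: the upper bounds.* Condition on the marks and tags. Given $A$, the variables $V_p$ are independent with laws $\nu_{(dA)_p+t}$. Each link lies in six plaquettes and $q>6K$. As in Lemma III.1, the law of $(V,A|_F)$ is unchanged if $A_e$, for $e\notin F$, is made uniform on $\mathbb T$.

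Let $t=L^{-2}$. There is a 1-form $a^0$ with $da^0\equiv t\pmod1$ on every plaquette. To construct it, use coordinates in $\{0,\dots,L-1\}$ and add the following contributions for each pair of directions $\mu<\nu$:

- $x_\mu/L^2$ on the $\nu$-link at $x$;
- $-x_\nu/L$ on the $\mu$-link at $x$, when $x_\mu=L-1$.

Split $F$ into components, joining links that share a site. Let $n(e)$ be the size of the component of $e$, with $n(e)=0$ for $e\notin F$. By Lemma A.2, $\mathbb E\,n(e)^2\le e^{-\Omega(K)}$. Moreover, all components have size less than $L/2$ with probability $1-o(1)$. Assume that they do.

A component of size $n$ lies in a box with sides at most $n$. In coordinates based at a corner of that box, define $a'(x,\nu)=t\sum_{\mu<\nu}x_\mu$. Then $da'=t$ and $|a'|\le3nt$ on the box. The form $a^0-a'$ is closed modulo one there, so it equals $dg$ modulo one for some function $g$.

Keep $a'$ only on the links of the component and $g$ only on its sites. Do this for all components, and extend by zero. The form $a=a^0-dg-a'$ vanishes modulo one on $F$, and $da\equiv t-da'$ everywhere.

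The substitution $A\mapsto A-a$ thus replaces the constant shift $t$ by the shifts $(da')_p$, without changing the law of $(V,A|_F)$. By (B) and (4), the conditional squared Hellinger distance between the score laws at $0$ and $t$ is at most

$$O(K^3t^2)\Big(\sum_en(e)^2+\#\{\text{exposed nodes}\}\Big).$$

Its expectation is at most $O(K^3)e^{-\Omega(K)}$. This proves the second inequality in (2).

After the discarded scores are removed, only cells of the box $[0,L-1]^4$ enter the simulation. On that box, $a^0(x,\nu)=t\sum_{\mu<\nu}x_\mu$ is available for every $t$. The same argument then gives the bound for all $t\in[0,L^{-2}]$.

*Step 5: decoding.* Let $0\le t\le L^{-2}$. Let $\eta$, $\eta^0$ and $b$ be the representatives in $(-\frac12,\frac12)$ of $\widetilde V-dA$, $\xi$ and $d\widetilde V$, respectively. Then $m=b-d\eta$ is an integer 3-form with $|m|\le3$.

Call a cube *bad* if $|\eta|\ge\frac1{12}$ on one of its faces. The form $m$ vanishes on all other cubes. By (A) and (3), each cube is bad with probability at most $e^{-\Omega(K)}$, and these events have bounded range of dependence.

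Fix rationally independent weights $\omega_c\in[1,2]$ on the cubes. The observer takes the integer 3-form $\hat m$ that minimizes $\sum_c\omega_c|\hat m_c|$ subject to $d\hat m=db$. The form $m$ is feasible. The minimizer is unique: two minimizers have equal absolute values, and if they differed, their average would be an integer form of smaller cost.

Put $u=m-\hat m$, so that $du=0$. Join two cubes if they lie in a common 4-cell. For each component $\Gamma$ of $\operatorname{supp}u$, the restriction $u|_\Gamma$ is closed. Comparing $\hat m$ with $\hat m+u|_\Gamma$ gives

$$\sum_{c\in\Gamma}|\hat m_c|\le6\,\#\{\text{bad cubes in }\Gamma\}.$$

Since $\hat m\ne0$ on the other cubes of $\Gamma$, at least one seventh of $\Gamma$ is bad. Also $\|u|_\Gamma\|_1\le9|\Gamma|$.

On the dual lattice, $u|_\Gamma$ is an integer circulation, hence a sum of at most $9|\Gamma|$ simple cycles. If $|\Gamma|<L$, each cycle is contractible and bounds a surface of area $O(|\Gamma|^2)$. So $u|_\Gamma=dk_\Gamma$ for an integer 2-form with $\|k_\Gamma\|_1=O(|\Gamma|^3)$, which we choose as a fixed function of $u|_\Gamma$. Put $k_\Gamma=0$ for larger components, and let $k=\sum_\Gamma k_\Gamma$.

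By Lemma A.2, with probability $1-o(1)$ there are no larger components. In that case $b-\hat m=d(\eta+k)$.

Consider the sums of $\eta+k$ over the $L^2$ parallel two-dimensional tori in directions $1,2$. Their differences are determined by $d(\eta+k)$, and each is congruent modulo one to the corresponding sum of $\widetilde V$. As in Step 6 of Appendix B, we obtain a statistic $T$ that, with probability $1-o(1)$, is congruent to $W_0+W_1$, where

$$W_0=L^{-2}\sum_p\eta^0_p,\qquad W_1=L^{-2}\sum_p(\eta_p-\eta_p^0+k_p).$$

Both sums run over the $L^4$ plaquettes in directions $1,2$.

*Step 6: the lower bound.* The $\eta_p^0$ are independent and identically distributed. Their mean $\mu(t)$ satisfies $\mu(0)=0$ and

$$\mu'(0)\longrightarrow-\int_{-1/2}^{1/2}xf'(x)\,dx=1-e^{-K}\qquad(q\to\infty).$$

For large $q$ and $L$, we thus have $\operatorname{Var}W_0=O(1/K)$. The mean of $W_0$ is zero at $t=0$ and lies in $[0.45,0.55]$ at $t=1/(2L^2)$.

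The variable $W_1$ is a function, free of $t$, of $O(L^4)$ independent node and edge variables. Resample one of them, and use primes for the resulting quantities. This changes $\eta-\eta^0$ on $O(1)$ plaquettes, and only with probability $O(\rho)$. It changes $m$ only within a fixed set of $O(1)$ cubes.

Consider a component of $\operatorname{supp}u\cup\operatorname{supp}u'$ that misses this set. On it we may exchange $\hat m$ and $\hat m'$ while preserving feasibility. Uniqueness therefore gives $u=u'$ there.

In every other component, at least one fourteenth of the cubes are bad in one of the two samples. Lemma A.2 and the bound on $k_\Gamma$ now give $\mathbb E(W_1-W_1')^2\le L^{-4}e^{-\Omega(K)}$. The Efron–Stein inequality [17] bounds the variance by half the sum of these quantities, so

$$\operatorname{Var}W_1\le e^{-\Omega(K)}.$$

The underlying variables have Fisher information $O(K^3L^4)$ in $t$. By Cauchy–Schwarz,

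$$|\partial_t\mathbb E_tW_1|\le L^2e^{-\Omega(K)}.$$

Thus $\mathbb E_tW_1$ varies by at most $e^{-\Omega(K)}$ on $[0,L^{-2}]$. By Chebyshev's inequality, the event $\{\|T-\mathbb E_0W_1\|<\frac14\}$ has probability $1-O(1/K)-o(1)$ at $t=0$, and probability $O(1/K)+o(1)$ at $t=1/(2L^2)$. For large $K$ this proves the first inequality in (2). ∎

### E. Proof of Corollary IV.1

Let $L=2^n$. Take $n$ copies of $\mathcal T_L$ and $n$ copies of each $\mathcal T_{L+2^j}$, for $0\le j\le n$. Then $L^2\le N\le4n(n+2)L^2$. Every local relaxation is constant by Lemma III.1.

For large $K$ and $L$, Proposition III.2 estimates $L'\theta$ modulo one on each torus of side $L'$, within $0.01$, except with probability $2^{-20}$. Let $E_\theta$ be the event that, for each side length, more than half of the copies achieve this accuracy. Then

$$\mathbb P_\theta(E_\theta^c)\le(n+2)\,2^n2^{-10n}\le L^{-8}.$$

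If $E_\theta$ and $E_{\theta'}$ both occur, then $\|2^j(\theta-\theta')\|\le0.04$ for all $j\le n$. Induction on $j$ gives $|\theta-\theta'|\le0.04/L$. Hence $\mathbb P_{\theta'}(E_\theta)\le L^{-8}$ whenever $|\theta'-\theta|\ge1/L$.

The Fisher information is $O(K^3N)$. Apply Lemma A.1 to the at most two intervals of such $\theta'$. With Markov's inequality, this gives

$$\mathbb P_\theta\big(|\hat\theta_{\rm ML}-\theta|\ge1/L\big)\le3L^{-8}+O\big(L^{-4}\sqrt{K^3N}\big)\to0.$$

Finally, $1/L=O(\log N/\sqrt N)$. ∎
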